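\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Insider Trading in Continuous Time with Dynamic Information and Scheduled Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves the Kyle--Back model when private information both arrives and expires. The payoff is an increasing function of a sum of independent Gaussian news items. Each item reaches a risk-neutral insider at one deterministic date and is disclosed at a later one, and the calendar of these dates is arbitrary. I construct an explicit pricing rule. Its weight on current orders solves a deadline scheduling problem, and its weight on a past order is the \emph{minimum} of the current weight since that order was placed. With absolutely continuous strategies, this rule supports an $\eps$-equilibrium for every calendar and every $\eps>0$, and an exact equilibrium when there are finitely many dates. When news is disclosed in the order of arrival, an exact equilibrium exists if and only if an explicit integral is finite. All equilibria with square integrable path dependent pricing rules have the same profit and the same price law, and in none of them does an announcement move the price. For a steady flow of news, any positive constant reporting lag is worth as much to the insider as knowing the payoff from the start.
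\end{abstract}

\section{Introduction}

In the model of Kyle \cite{Ky} and Back \cite{B}, an insider learns the value of an asset at time $0$ and the market learns it at time $1$. Back and Pedersen \cite{BP}, Danilova \cite{D}, and Campi, \c{C}etin and Danilova \cite{CCD} let the insider learn gradually, but kept a single date of disclosure. Danilova found that gradual learning can call for non Markovian pricing. In her equilibrium the price depends on a weighted order flow $\int w\,dY$. The weight $w$ is an increasing step function, assumed to fit the variance of the signal, and the insider reveals all she knows whenever $w$ jumps.

A single date is no restriction if every release discloses everything the insider knows, because the market then splits into separate periods (see \cite[Section 2]{D}). Actual releases are different. Accounts describe a quarter that ended weeks earlier, and a merger can stay secret through several earnings reports. The insider holds many pieces of information with overlapping lifetimes, and there may be no date at which her problem restarts. The literature covers information that lives for one period \cite{AP}, advance knowledge of the next announcement \cite{Br,FHR}, and complete disclosure at a random time \cite{CS,CD}. I am not aware of a continuous time solution with general overlapping lifetimes.

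The difficulty is that price impact must be able to \emph{fall} when information expires. A predictable fall in permanent impact invites manipulation: one buys while impact is high and sells when it is low (compare \cite{HS}). The market maker therefore has to revise the impact of past orders, and has to respond to announcements that contradict them, without giving the insider a profitable deviation.

In this paper I solve this problem for Gaussian news with an arbitrary deterministic calendar of arrivals and disclosures. There is one risk-neutral insider, her orders are absolutely continuous, and the payoff is a continuous increasing function of the news with at most exponential growth. The main result, Theorem \ref{main}, has three components.

First, the equilibrium weight $w$ is determined by the calendar alone. If news items are regarded as jobs with release times and deadlines, and variance as work, then $w^2$ is the minimum energy processor speed of Yao, Demers and Shenker \cite{YDS}.

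Second, there is an explicit pricing rule in which an order placed at time $r$ carries, at time $t$, the weight $\min_{[r,t]}w$. It supports $\eps$-equilibria for all calendars, and an exact equilibrium for calendars with finitely many dates. With one disclosure date $w$ is nondecreasing, and the rule reduces to the weighted order flow of \cite{D}.

Third, the law of the equilibrium price is unique, with no Markov, smoothness or monotonicity restriction on the rule. The price is continuous and is driven by the innovation in the order flow alone, so each announcement is fully priced before it is made. Approximate equilibria converge to the same price.

For news disclosed in the order of arrival, Theorem \ref{fifo} gives a necessary and sufficient condition for exact equilibrium. It shows in particular that the $\eps$ cannot be removed for all calendars.

Several ideas come from earlier work. The convex potential used in the verification is Back's \cite{B}, and combining such potentials with coefficients given by increments of $1/w$ is Danilova's \cite[Proposition 4.1]{D}. The view of the insider's profit as a transport value is from \cite{BCEL}. Ekren, Nikitopoulos and Vy \cite{ENV} obtain market depth from a dual variational problem, for information known at time $0$ and stochastic liquidity, and the functional (\ref{Phi}) below is of the same kind. Qiao and Zhang \cite{QZ} prove uniqueness without a structural restriction on the rule, for static information, bounded trading rates and a short horizon. My notion of $\eps$-equilibrium is adapted from theirs.

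Section 2 describes the market. Section 3 states and proves the main theorem. Section 4 treats disclosure in the order of arrival, and Section 5 concludes. The deterministic scheduling lemma is proved in the Appendix.

\section{The Model Setup}

Let $(E,\mu)$ be a standard probability space, whose points are called \emph{news items}. Let $Z$ be a Gaussian white noise with intensity $\mu$, so that $Z(A)\sim N(0,\mu(A))$ and disjoint sets give independent variables. A \emph{calendar} is a pair of measurable functions
\[
s,u:E\to[0,1],\qquad s<u .
\]
Item $e$ reaches the insider at time $s(e)$ and is disclosed at time $u(e)$. The interval $(s(e),u(e))$ is its \emph{window}. For an open set $O\subset(0,1)$, let $[O]$ be the set of items whose window lies in $O$, and write $\mu[O]$ and $Z[O]$ for $\mu([O])$ and $Z([O])$.

Put $Z_t=Z(s\le t)$, so that $Z_1\sim N(0,1)$. The stock pays $v=f(Z_1)$ at time $1$, and the interest rate is zero.

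\begin{assumption}\label{ass}
The function $f$ is continuous and strictly increasing, and $|f(x)|\le Ke^{K|x|}$ for some $K$.
\end{assumption}

Three kinds of agents trade.
\begin{itemize}
\item \emph{Noise traders} have cumulative demand $B$, a standard Brownian motion independent of $Z$.
\item \emph{The insider} has cumulative demand $\theta$. Her filtration $\F^I_t$ is generated by $B$ up to time $t$, by $Z$ restricted to $\{s\le t\}$, and by any private randomization independent of $(B,Z)$.
\item \emph{Market makers} see the total order $Y=\theta+B$ and the disclosed items. Their filtration $\F^M_t$ is generated by $Y$ up to time $t$ and by $Z$ restricted to $\{u\le t\}$.
\end{itemize}
Filtrations are augmented as usual, and $\|\cdot\|$ is the norm of $L^2(\mathbb P)$.

\begin{definition}
A \emph{strategy} is a process $\theta_t=\int_0^t\alpha_r\,dr$, where $\alpha$ is $\F^I$-progressive and $\int_0^1\|\alpha_t\|\,dt<\infty$. Given a strategy, set
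\[
\hat\alpha_t=\E[\alpha_t|\F^M_t],\qquad \hat P_t=\E[v|\F^M_t],\qquad \hat B_t=Y_t-\int_0^t\hat\alpha_r\,dr .
\]
The \emph{innovation} $\hat B$ is a continuous $\F^M$-martingale with quadratic variation $t$, hence an $\F^M$-Brownian motion. The strategy is \emph{inconspicuous} if $Y$ is an $\F^M$-Brownian motion, that is, if $\hat\alpha=0$.
\end{definition}

\begin{definition}
A \emph{pricing rule} $P$ is a progressively measurable functional $P_t$ of the path of $Y$ up to time $t$ and of the items disclosed by time $t$, such that $\|P_t\|$ is essentially bounded in $t$ under each inconspicuous strategy. A strategy is \emph{admissible} for $P$ if $\E\int_0^1|P_t\alpha_t|\,dt<\infty$. Its expected profit is then
\[
\Pi(P,\theta)=\E\int_0^1(v-P_t)\alpha_t\,dt .
\]
\end{definition}

\begin{definition}
Let $\eps\ge0$. A rule $P$ and an admissible strategy $\theta$ form an \emph{$\eps$-equilibrium} if
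\begin{enumerate}
\item $\Pi(P,\theta)\ge\Pi(P,\theta')-\eps$ for every admissible $\theta'$;
\item $\E\int_0^1|P_t-\hat P_t|\,(1+|\hat\alpha_t|)\,dt\le\eps$.
\end{enumerate}
An \emph{equilibrium} is a $0$-equilibrium: the strategy is optimal and the price is rational.
\end{definition}

The factor $1+|\hat\alpha_t|$ makes the second condition control the market makers' expected gain as well as their pricing error.

\begin{remark}
The information structure of \cite{D} is the case $u\equiv1$, with arrival times distributed as $\sigma^2\delta_0+\sigma_z^2(t)\,dt$. That paper allows semimartingale strategies and any square integrable increasing payoff. In these two respects the present setting is narrower.
\end{remark}

\section{The Equilibrium}

For a nonnegative $w\in L^1(0,1)$, put
\[
m(a,b)=\operatorname*{ess\,inf}_{(a,b)}w,\qquad \bar m(e)=m(s(e),u(e)),
\]
and consider
\begin{equation}\label{Phi}
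\Phi(w)=\int_0^1w(t)\,dt+\int_E\frac{d\mu}{\bar m}.
\end{equation}
For $\ell\ge0$, let $O_\ell$ be the union of the intervals $(a,b)$ with $m(a,b)>\ell$. These open sets decrease in $\ell$, so their components are nested or disjoint. Call an open interval $J$ \emph{tight} if $\mu[J]=\int_Jw^2$.

\begin{lemma}\label{weight}
The functional $\Phi$ has a minimizer $w$, unique up to null sets, and $\Phi(w)=2\int_0^1w$. It has the following properties.
\begin{enumerate}
\item[(a)] $\int_0^1w^2=\mu(E)$, and $\mu[J]\le\int_Jw^2$ for every open interval $J$. It is the unique maximizer of $\int_0^1 w$ under these constraints.
\item[(b)] $\bar m>0$ $\mu$-a.e. For $\ell\ge0$ we have $O_\ell=\{w>\ell\}$ and $[O_\ell]=\{\bar m>\ell\}$ up to null sets, and every component of $O_\ell$ is tight.
\item[(c)] If $J$ is a component of $O_\ell$ with $\ell>0$, then $|J|=\int_{[J]}\bar m^{-2}\,d\mu$.
\end{enumerate}
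This holds for any finite measure $\mu$.
\end{lemma}

The proof is in Appendix A. For a calendar with finitely many dates, (a) and (b) lead to the algorithm of \cite{YDS}: find an interval maximizing $\mu[J]/|J|$, let $w^2$ equal this ratio there, delete the interval and its items, and repeat.

From now on $w$ is this minimizer. Define
\begin{gather*}
C(t)=\int_0^tw^2,\qquad H(x,t)=\E f\Big(x+\int_t^1w\,dB\Big),\\
\kappa=\E[Z_1f(Z_1)],\qquad \Pi^*=\kappa\int_0^1w .
\end{gather*}
The pricing rule is $P^*_t=H(\xi_t,t)$, where
\begin{equation}\label{rule}
\boxed{\ \xi_t=\int_0^tm(r,t)\,dY_r+\int_{\{u\le t\}}\Big(1-\frac{m(s,t)}{m(s,u)}\Big)\,dZ .\ }
\end{equation}
The function $r\mapsto m(r,t)$ is nondecreasing, and it is bounded if $t$ is a Lebesgue point of $w$. For such $t$ the first integral is defined path by path. The remaining times form a null set, on which we put $P^*_t=0$. If $Y$ is a Brownian motion, both terms of (\ref{rule}) are centered Gaussian with variance at most one. Hence $P^*$ is a pricing rule.

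\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let the calendar be arbitrary.
\begin{enumerate}
\item The supremum of the insider's profit against $P^*$ is $\Pi^*$. For every $\eps>0$ there is an inconspicuous $\theta$ such that $(P^*,\theta)$ is an $\eps$-equilibrium. If $(s,u)$ takes finitely many values, this also holds with $\eps=0$.
\item In every equilibrium $(P,\theta)$ we have $\Pi(P,\theta)=\Pi^*$ and
\begin{equation}\label{unique}
\int_0^1w\,d\hat B=Z_1,\qquad P_t=H\Big(\int_0^tw\,d\hat B,\,t\Big)\quad\text{for a.e. }t .
\end{equation}
More generally, if $(P^n,\theta^n)$ are $\eps_n$-equilibria with $\eps_n\to0$ and innovations $\hat B^n$, then $\Pi(P^n,\theta^n)\to\Pi^*$ and
\[
\E\int_0^1\Big|P^n_t-H\Big(\int_0^tw\,d\hat B^n,\,t\Big)\Big|\,dt\to0 .
\]
\end{enumerate}
\end{theorem}

By (\ref{unique}), the equilibrium price is a continuous martingale driven by $\hat B$, and the market's residual variance of $Z_1$ at time $t$ is $1-C(t)$. Announcements do not move the price. The rule (\ref{rule}) does respond to them, but on the equilibrium path this response exactly offsets the decay in the impact of past orders.

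\begin{example}
Take two items. The first has variance $1/3$ and window $(0,1)$. The second, with value $Z'$, has variance $2/3$ and arrives at time $1/3$. If it is disclosed at time $1$, then $w\equiv1$.

Now let it be disclosed at time $2/3$. Then $w=\sqrt2$ on the middle third and $w=1/\sqrt2$ elsewhere. The earlier disclosure makes the price \emph{less} informative at time $1/3$, since $C(1/3)$ falls from $1/3$ to $1/6$. Also, $w$ rises at time $1/3$ although the insider has not yet revealed the first item, which cannot happen in the equilibria of \cite{D}.

For $t>2/3$ the rule is $\xi_t=Y_t/\sqrt2+Z'/2$. On the equilibrium path this equals $\int_0^tw\,dY$, but the latter cannot serve as the rule. With $f(x)=x$, buying $q$ shares in the middle third and selling them in the last would then earn $(\sqrt2-1/\sqrt2)q^2/2$, which is unbounded.
\end{example}

The proof rests on four propositions. They give, in turn, an upper bound on the profit against $P^*$, strategies that approach this bound against any rule, the rigidity of these strategies, and the rationality of $P^*$. Throughout, $\Psi(x)=\int_0^xf$ and
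\[
D(x,z)=\Psi(x)-\Psi(z)-f(z)(x-z)\ge0 .
\]
I use repeatedly that $\E[vZ(A)]=\kappa\mu(A)$, and that $Z$ restricted to $\{s\ge a\}$ is independent of $\F^I_{a-}$.

\begin{proposition}\label{upper}
Every strategy admissible for $P^*$ satisfies $\Pi(P^*,\theta)\le\Pi^*$.
\end{proposition}

The main step is the case of a step function. There, each fall of $w$ replaces $\xi$ by a convex combination of earlier states, corrected by the news disclosed since. Jensen's inequality then shows that the insider cannot gain from it.

\begin{lemma}\label{step}
Let $f$ be bounded, continuous and nondecreasing, and let $\mu$ be a finite measure. Let $w$ be a strictly positive step function such that every component of every $O_\ell$, $\ell\ge0$, is tight. Define $P^*$ from these data, and put $\kappa=\E[vZ_1]/\mu(E)$. Then $\Pi(P^*,\theta)\le\kappa\int_0^1w$ for every strategy.
\end{lemma}

\begin{proof}
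Since $O_0=(0,1)$ is tight, $C(1)=\mu(E)$. Let $G(x,t)=\E\Psi(x+\int_t^1w\,dB)$, so that $G_x=H$. For a square integrable random variable $\zeta$, put
\[
p(\zeta,t)=\E[G(\zeta,t)-v\zeta]+\kappa C(t)-\E\Psi(Z_1).
\]
This is convex in $\zeta$, with $p(0,0)=0$ and $p(\zeta,1)=\E D(\zeta,Z_1)\ge0$. If $J=(a,b)$ is tight, then $Z[J]$ has variance $C(b)-C(a)$ and is independent of $\xi_a$. Therefore
\begin{equation}\label{shift}
p(\xi_a+Z[J],b)=p(\xi_a,a).
\end{equation}

For $\ell>0$, let $\xi_t(\ell)$ be given by (\ref{rule}) with $m(r,t)$ and $m(s,t)$ replaced by $m(r,t)\wedge\ell$ and $m(s,t)\wedge\ell$. Let $(c,d)$ be a maximal interval on which $w$ is constant, with value $\bar w$. For $t\in(c,d]$, an item with $c<u\le t$ has $m(s,t)=m(s,u)$ and does not contribute to (\ref{rule}). Hence
\[
\xi_t=\xi_c(\bar w)+\bar w\,(Y_t-Y_c),\qquad c<t\le d .
\]
On this interval It\^o's formula gives $d(G(\xi_t,t)-v\xi_t)=\bar w(P^*_t-v)(\alpha_t\,dt+dB_t)$. As $f$ is bounded and $v$ is independent of $B$,
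\begin{equation}\label{cell}
\E\int_c^d(v-P^*_t)\alpha_t\,dt=\kappa\bar w(d-c)+\frac{p(\xi_{c+},c)-p(\xi_d,d)}{\bar w}.
\end{equation}

For a continuity point $t$ of $w$ and $\ell<w(t)$, let $a(\ell,t)$ be the left endpoint of the component of $O_\ell$ containing $t$. Define
\[
\Lambda_t=\frac{p(\xi_t,t)}{w(t)}+\int_0^{w(t)}p\big(\xi_{a(\ell,t)},a(\ell,t)\big)\frac{d\ell}{\ell^2}.
\]
The integrand vanishes for $\ell<\min w$, and the integral is constant in $t$ between jumps of $w$. Summing (\ref{cell}) gives
\[
\Pi(P^*,\theta)=\kappa\int_0^1w+\Lambda_{0+}-\Lambda_{1-}+\sum_b(\Lambda_{b+}-\Lambda_{b-}),
\]
where $b$ runs over the jump times of $w$. We have $\Lambda_{0+}=0$. Also $\Lambda_{1-}\ge0$, by (\ref{shift}) and $p(\cdot,1)\ge0$. It remains to show that $\Lambda$ has no upward jumps. Write $w_\pm=w(b\pm)$.

If $w_+>w_-$, then $\xi_{b+}=\xi_b$, and the components at levels $\ell\in(w_-,w_+)$ start at $b$. The changes in the two terms of $\Lambda$ cancel.

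If $w_+<w_-$, then for $\ell\in(w_+,w_-)$ a component $J_\ell=(a_\ell,b)$ of $O_\ell$ ends at $b$. Suppose that $\ell$ is not a value of $w$. For $r<b$, we have $m(r,b)<\ell$ exactly when $r<a_\ell$, and then $m(r,b)=m(r,a_\ell)$. Differentiation gives
\begin{align*}
-\ell^2\frac{d}{d\ell}\frac{\xi_b(\ell)}{\ell}
&=\int_0^{a_\ell}m(r,a_\ell)\,dY_r+\int_{\{u\le b\}}\Big(1-\frac{m(s,b)\one_{\{s<a_\ell\}}}{m(s,u)}\Big)dZ\\
&=\xi_{a_\ell}+Z[J_\ell].
\end{align*}
The second equality holds because items with $s<a_\ell<u\le b$ have $m(s,u)=m(s,b)$. Since $\xi_{b+}=\xi_b(w_+)$ and $\xi_b=\xi_b(w_-)$, integration gives
\[
\frac{\xi_{b+}}{w_+}=\frac{\xi_b}{w_-}+\int_{w_+}^{w_-}\big(\xi_{a_\ell}+Z[J_\ell]\big)\frac{d\ell}{\ell^2}.
\]
The coefficients on the right add up to $1/w_+$. By convexity of $p(\cdot,b)$ and (\ref{shift}),
\[
\frac{p(\xi_{b+},b)}{w_+}\le\frac{p(\xi_b,b)}{w_-}+\int_{w_+}^{w_-}p(\xi_{a_\ell},a_\ell)\frac{d\ell}{\ell^2},
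\]
which says that $\Lambda_{b+}\le\Lambda_{b-}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Suppose first that $f$ is bounded, continuous and nondecreasing. I approximate the market by markets to which Lemma \ref{step} applies.

Choose a countable dense set $L\subset(0,\infty)$ containing none of the numbers $m(p,q)$ with $p,q$ rational. For $\ell\in L$, the inequality $m(a,b)\ge\ell$ implies $(a,b)\subset O_\ell$, because every rational subinterval has $m>\ell$. Enumerate as $(\ell_i,J_i)$ the pairs in which $\ell_i\in L$ and $J_i$ is a component of $O_{\ell_i}$. By the preceding observation, any two of the $J_i$ are nested or have disjoint closures.

Take $0<\eta_n<\min(1/n,\ell_1,\dots,\ell_n)$ and set
\[
w_n=\eta_n\vee\max_{i\le n}\ell_i\one_{J_i}.
\]
The components of the level sets of $w_n$ are among $J_1,\dots,J_n$ and $(0,1)$. The essential infima of $w_n$ are
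\[
m_n(a,b)=\eta_n\vee\max\{\ell_i:i\le n,\ (a,b)\subset J_i\}.
\]
Thus $m_n\le m\vee\eta_n$ and $m_n\to m$ pointwise. By Lemma \ref{weight}(b), $w_n\to w$ a.e.\ and in $L^2$.

In the $n$th market, keep the items in $E_n=\bigcup_{i\le n}[J_i]$ with their dates, and multiply their values by $\rho_n=\bar m_n/\bar m\le1$. Add one independent Gaussian item with window $(0,1)$ and variance $\eta_n^2|\{w_n=\eta_n\}|$. The insider's knowledge of the discarded items counts as randomization.

The intervals $J_j$, $j\le n$, are tight in this market. Indeed, the $J_i$ are nested or disjoint and $[J]\cap[J']=[J\cap J']$. So there are constants $c_i$ for which
\[
w_n^2\one_{J_j}=\sum_{i\le n}c_i\one_{J_i}\qquad\text{and}\qquad \bar m_n^2\one_{[J_j]}=\sum_{i\le n}c_i\one_{[J_i]} .
\]
Lemma \ref{weight}(c) now gives $\int_{J_j}w_n^2=\int_{[J_j]}\rho_n^2\,d\mu$. The added item makes $(0,1)$ tight as well. (It has variance zero if some $J_j$ equals $(0,1)$.)

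Apply Lemma \ref{step} in the $n$th market to the given $\theta$, and let $n\to\infty$. We have $\rho_n\one_{E_n}\to1$ $\mu$-a.e., so the total news converges to $Z_1$ in $L^2$ and $\kappa_n\to\kappa$. For a.e.\ $t$, dominated convergence in both integrals of (\ref{rule}) shows that $\xi^n_t\to\xi_t$ in probability. Payoffs and prices therefore converge boundedly in probability. As $\E\int_0^1|\alpha_t|\,dt<\infty$, the inequality passes to the limit.

For $f$ as in Assumption \ref{ass}, apply this result to $f_R=(-R)\vee f\wedge R$, with corresponding function $H_R$. Since $f$ is monotone, $\E f^-(x+\int_t^1w\,dB)$ is bounded over $x\ge0$ and $t\in[0,1]$, and $\E f^+(x+\int_t^1w\,dB)$ is bounded over $x\le0$ and $t\in[0,1]$. Hence $|H_R|\le|H|+K'$, with $K'$ independent of $R$. Admissibility and dominated convergence allow us to let $R\to\infty$.
\end{proof}

The insider approaches the bound by trading on her items one group at a time. A \emph{schedule} is a finite or countable family $(E_k,T_k)$ with the following properties. The $E_k$ are disjoint sets of items of positive measure. The $T_k$ are disjoint nonempty finite unions of open intervals, with $\sum_k|T_k|^{1/2}<\infty$. Finally, $T_k$ lies in the window of every item of $E_k$. The \emph{yield} of the schedule is $\sum_k\sqrt{|T_k|\,\mu(E_k)}$.

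\begin{proposition}\label{lower}
For every schedule there is an inconspicuous strategy which is admissible for every pricing rule $P$, and for which $\Pi(P,\theta)=\E[vY_1]$ equals $\kappa$ times the yield. The supremum of the yields is $\int_0^1w$. It is attained if $(s,u)$ takes finitely many values.
\end{proposition}

\begin{proof}
Put $\Gamma_k=Z(E_k)\sqrt{|T_k|/\mu(E_k)}$ and $Y^k_t=\int_0^t\one_{T_k}\,dY$. Let
\[
\alpha_t=\frac{\Gamma_k-Y^k_t}{|T_k\cap(t,1)|}\quad\text{for }t\in T_k,
\]
and let $\alpha_t=0$ at all other times. The insider knows $\Gamma_k$ when $T_k$ begins. In the clock $|T_k\cap(0,t)|$, the process $Y^k$ solves the Brownian bridge equation with an independent $N(0,|T_k|)$ endpoint. So, in this clock, it is a Brownian motion ending at $\Gamma_k$. Moreover $\|\alpha_t\|=|T_k\cap(t,1)|^{-1/2}$ on $T_k$, and therefore $\int_0^1\|\alpha_t\|\,dt=2\sum_k|T_k|^{1/2}<\infty$.

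The processes $Y^k$, the noise trades outside $\bigcup_kT_k$, and the Gaussian family
\[
Z^\perp(A)=Z(A)-\sum_k\frac{\mu(A\cap E_k)}{\mu(E_k)}Z(E_k)
\]
are mutually independent. Thus $Y$ is a Brownian motion independent of $Z^\perp$. If a set $A\subset\{u\le t\}$ meets $E_k$, then $T_k\subset(0,t)$, and $Z(E_k)$ can be read from the path of $Y$ up to time $t$. Hence $\F^M$ is contained in the filtration of $Y$ enlarged by $Z^\perp$, and the strategy is inconspicuous.

For any rule $P$, the Cauchy--Schwarz inequality gives admissibility, and $\E[P_t\alpha_t]=\E[P_t\hat\alpha_t]=0$ for a.e.\ $t$. Therefore
\[
\Pi(P,\theta)=\E[v\theta_1]=\E[vY_1]=\sum_k\E[v\Gamma_k]=\kappa\sum_k\sqrt{|T_k|\,\mu(E_k)} .
\]
Since $\kappa>0$, Proposition \ref{upper} shows that no yield exceeds $\int_0^1w$.

Suppose that $(s,u)$ takes finitely many values, and let $E_k$ be its level sets of positive measure. The dates cut $(0,1)$ into cells $J_i$. On $J_i$ the weight is a constant $w_i$, since replacing it there by its essential infimum does not increase $\Phi$.

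Regard $\mu(E_k)$ as supplies and $w_i^2|J_i|$ as demands, and link $k$ to $i$ when $J_i$ lies in the window of $E_k$. By Lemma \ref{weight}(a), total supply equals total demand, and the supply of any set of indices $k$ is at most the demand linked to it. These are the hypotheses of the supply--demand theorem \cite{Ga}. It provides numbers $\pi_{ki}\ge0$, carried by linked pairs, with these supplies and demands as margins.

Cut each $J_i$ with $w_i>0$ into intervals of lengths $\pi_{ki}/w_i^2$, and let $T_k$ collect those with index $k$. Then $\mu(E_k)=\int_{T_k}w^2$, and the $T_k$ cover $\{w>0\}$ up to a null set. By the Cauchy--Schwarz inequality, the yield is at least $\sum_k\int_{T_k}w=\int_0^1w$.

For a general calendar, shrink each window to its largest subinterval with endpoints in $2^{-n}\mathbb Z$, and discard the item if there is none. Let $\Phi_n$ be the functional of this finite calendar. Its schedules are schedules for the original calendar, so the construction above gives a yield of at least $\frac12\min\Phi_n$.

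By monotone convergence, $\Phi_n\uparrow\Phi$ pointwise. The minimizers of the $\Phi_n$ are bounded in $L^1$. By Koml\'os' theorem (stated in Appendix A), the Ces\`aro means of a subsequence converge a.e.\ to some $\tilde w$. Each $\Phi_k$ is convex and lower semicontinuous under a.e.\ convergence (Appendix A), so $\Phi_k(\tilde w)\le\sup_n\min\Phi_n$ for every $k$. Letting $k\to\infty$ gives $\sup_n\min\Phi_n\ge\min\Phi=2\int_0^1w$.
\end{proof}

The remaining two propositions use the fact that an item cannot affect the innovation outside its window.

\begin{lemma}\label{indep}
Fix a strategy, an open set $O\subset(0,1)$, and a function $h\in L^2(0,1)$ vanishing a.e.\ on $O$. Then $\int_0^1h\,d\hat B$ is independent of $Z[O]$.
\end{lemma}

\begin{proof}
By passing to an $L^2$ limit, we may assume that $O$ has finitely many components $(a_i,b_i)$, listed from left to right. Consider the sequence
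\[
\int_0^{a_1}h\,d\hat B,\quad Z[(a_1,b_1)],\quad\int_{b_1}^{a_2}h\,d\hat B,\quad Z[(a_2,b_2)],\quad\dots
\]
The terms preceding $Z[(a_i,b_i)]$ are $\F^I_{a_i-}$-measurable, so it is independent of them. The terms preceding the integral that starts at $b_i$ are $\F^M_{b_i}$-measurable, so that integral is independent of them. Hence all the terms are independent.
\end{proof}

For a strategy $\theta$, put $\delta(\theta)=\|Z_1-\int_0^1w\,d\hat B\|$.

\begin{proposition}\label{rigid}
Every strategy satisfies $\E[v\hat B_1]\le\Pi^*$. If $\E[v\hat B^n_1]\to\Pi^*$ along a sequence of strategies $\theta^n$, then $\delta(\theta^n)\to0$.
\end{proposition}

\begin{proof}
For $\ell>0$, let
\[
\zeta_\ell=\int_{\{w\le\ell\}}w\,d\hat B+Z(\bar m>\ell).
\]
By Lemmas \ref{weight}(b) and \ref{indep}, $\zeta_\ell\sim N(0,1)$. In particular $\E\Psi(\zeta_\ell)=\E\Psi(Z_1)$.

Represent the bounded linear functional $h\mapsto\E[v\int_0^1h\,d\hat B]$ as $\int_0^1h\lambda\,dt$, with $\lambda\in L^2(0,1)$. Since $\mu(\bar m\le\ell)=\int_{\{w\le\ell\}}w^2$,
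\[
\E D(\zeta_\ell,Z_1)=\E[v(Z_1-\zeta_\ell)]=\int_{\{w\le\ell\}}(\kappa w^2-w\lambda)\,dt .
\]
As $Z_1=Z[O_0]$, Lemma \ref{indep} also gives $\lambda=0$ a.e.\ on $\{w=0\}$. Integrating against $\ell^{-2}d\ell$, we obtain
\begin{equation}\label{gap}
\Pi^*-\E[v\hat B_1]=\int_0^\infty\E D(\zeta_\ell,Z_1)\frac{d\ell}{\ell^2}\ge0 .
\end{equation}

Suppose that the left side tends to zero along $\theta^n$. For any $R>0$ there are $\ell_n\in[R,R+1]$ with $\E D(\zeta^n_{\ell_n},Z_1)\to0$. The function $D$ is continuous and positive off the diagonal, and both arguments are standard normal. Hence $\zeta^n_{\ell_n}-Z_1\to0$ in probability, and so in $L^2$. Finally,
\[
\Big\|\zeta^n_{\ell_n}-\int_0^1w\,d\hat B^n\Big\|\le2\mu(\bar m>R)^{1/2},
\]
and the right side tends to zero as $R\to\infty$.
\end{proof}

\begin{proposition}\label{rational}
For every strategy and every finite union $O$ of disjoint tight intervals,
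\begin{equation}\label{reveal}
\Big\|\int_Ow\,d\hat B-Z[O]\Big\|^2\le2\delta(\theta).
\end{equation}
If $\theta$ is inconspicuous, then $\|\xi_t-\int_0^tw\,dY\|^2\le2\delta(\theta)$ for a.e.\ $t$.
\end{proposition}

\begin{proof}
Both variables in (\ref{reveal}) have variance $\mu[O]$. By Lemma \ref{indep}, the left side equals $2\E[Z[O](Z_1-\int_0^1w\,d\hat B)]$, which is at most $2\delta(\theta)$.

Now let $\hat B=Y$. Using $1-x=\int_0^1\one_{\{x<c\}}\,dc$ for $x\in[0,1]$, we have
\begin{equation}\label{layer}
\int_0^tw\,dY-\xi_t=\int_0^1\Big(\int_{S_c}w\,dY-Z(A_c)\Big)dc,
\end{equation}
where
\[
S_c=\{r<t:m(r,t)<c\,w(r)\},\qquad A_c=\{u\le t,\ m(s,t)<c\,m(s,u)\}.
\]
Fix $c\in(0,1)$. Let $\mathcal J$ be the countable family of components $(a,b)$ of the sets $O_\ell$, with $\ell>0$ rational, for which $b<t$ and $m(b,t)<c\ell$. I claim that, up to null sets,
\[
A_c=\bigcup_{J\in\mathcal J}[J],\qquad S_c=\bigcup_{J\in\mathcal J}J .
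\]
An item in $[(a,b)]$, with $(a,b)\in\mathcal J$, has $m(s,t)\le m(b,t)<c\ell\le c\,m(s,u)$, so it lies in $A_c$. Conversely, for an item of $A_c$, choose a rational $\ell<m(s,u)$ with $m(s,t)<c\ell$. Its window lies in a component $(a,b)$ of $O_\ell$. Since $m(a,b)\ge\ell>m(s,t)$, we must have $b<t$ and $m(b,t)=m(s,t)<c\ell$. The argument for $S_c$ is the same, using $O_\ell=\{w>\ell\}$ a.e.

Every finite union of members of $\mathcal J$ is a union of disjoint tight intervals. By (\ref{reveal}) and a passage to the limit, the integrand in (\ref{layer}) has norm at most $(2\delta(\theta))^{1/2}$. The same bound therefore holds for the integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For any strategy, $H(\int_0^tw\,d\hat B,t)=\E[f(\int_0^1w\,d\hat B)|\F^M_t]$. Hence
\begin{equation}\label{close}
\E\Big|\hat P_t-H\Big(\int_0^tw\,d\hat B,t\Big)\Big|\le\E\Big|f(Z_1)-f\Big(\int_0^1w\,d\hat B\Big)\Big| .
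\end{equation}
By Assumption \ref{ass}, the right side tends to zero as $\delta(\theta)\to0$.

\emph{Existence.} Propositions \ref{upper} and \ref{lower} show that the supremum of the profit against $P^*$ is $\Pi^*$, and that it is approached by inconspicuous strategies $\theta^n$ with $\E[vY^n_1]\to\Pi^*$. By Proposition \ref{rigid}, $\delta(\theta^n)\to0$. By Proposition \ref{rational}, $\xi^n_t-\int_0^tw\,dY^n\to0$ in $L^2$ for a.e.\ $t$. Both variables have exponential moments bounded uniformly in $n$ and $t$, and $H$ is continuous with at most exponential growth. Together with (\ref{close}), this gives
\[
\E\int_0^1|H(\xi^n_t,t)-\hat P^n_t|\,dt\to0 .
\]
As $\hat\alpha^n=0$, the pair $(P^*,\theta^n)$ is an $\eps$-equilibrium for large $n$.

If some schedule has yield $\int_0^1w$, the sequence can be taken constant, and its strategy forms an exact equilibrium with $P^*$. By Proposition \ref{lower}, this covers calendars with finitely many dates.

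\emph{Uniqueness.} Let $(P,\theta)$ be an $\eps$-equilibrium. The strategies of Proposition \ref{lower} are available against $P$, so $\Pi(P,\theta)\ge\Pi^*-\eps$. On the other hand, $\E[\hat P_t\alpha_t]=\E[v\hat\alpha_t]$ and $\int_0^1(\alpha_t-\hat\alpha_t)\,dt=\hat B_1-B_1$. Hence
\[
\Pi(P,\theta)=\E[v\hat B_1]+\E\int_0^1(\hat P_t-P_t)\hat\alpha_t\,dt .
\]
The last term is at most $\eps$ in absolute value. With Proposition \ref{rigid}, this gives
\[
|\Pi(P,\theta)-\Pi^*|\le\eps,\qquad\Pi^*-2\eps\le\E[v\hat B_1]\le\Pi^* .
\]
Along a sequence with $\eps_n\to0$ we therefore have $\delta(\theta^n)\to0$, and (\ref{close}) gives the convergence of prices. A constant sequence gives (\ref{unique}).
\end{proof}

\section{Disclosure in the Order of Arrival}

In this section $E=(0,1)$, $\mu$ is Lebesgue measure, and $s$ and $u$ are nondecreasing. This covers reporting lags and periodic reports on past periods. Let
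\[
V(t)=\mu(s\le t),\qquad U(t)=\mu(u\le t),\qquad V(0-)=0,
\]
so that $V$ and $U$ are the variances of the private and of the disclosed information.

Here $\mu[(a,b)]=(U(b)-V(a-))^+$. The constraints of Lemma \ref{weight}(a) therefore amount to $U(t)\le C(t)\le V(t-)$ on $[0,1]$. A component $(a,b)$ of $O_\ell$ is tight and has positive mass, which forces
\[
C(a)=V(a-),\qquad C(b)=U(b).
\]
Consequently $w$ is nonincreasing on any open interval where $C<V(\cdot-)$, and nondecreasing on any open interval where $C>U$. That is, $C$ is the \emph{taut string} from $(0,0)$ to $(1,1)$ between $U$ and $V$, a shape familiar from scheduling \cite{ZM}. The weight rises only when the insider has run out of information, and falls only when disclosure has caught up with the price. If $u\equiv1$, then $C$ is the greatest convex minorant of $V(\cdot-)$ and (\ref{rule}) becomes $\xi_t=\int_0^tw\,dY$, as in \cite{D}.

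Exact equilibrium depends on how closely the string follows the two obstacles. Define
\[
g(t)=\min\{V(t-)-C(t),\,C(t)-U(t)\},\qquad\gamma(t)=\inf_{r\in[0,1]}\{g(r)+|C(t)-C(r)|\}.
\]

\begin{theorem}\label{fifo}
Let Assumption \ref{ass} hold and let news be disclosed in the order of arrival. An equilibrium exists if and only if
\begin{equation}\label{test}
\int_{\{w>0\}}\frac{w(t)}{\sqrt{\gamma(t)}}\,dt<\infty .
\end{equation}
In that case $P^*$ supports an equilibrium with an inconspicuous strategy. In every equilibrium, the integral in (\ref{test}) is at most $2\sqrt2\int_0^1\|\alpha_t\|\,dt$.
\end{theorem}

\begin{proof}
(Sufficiency) The function $\gamma$ is continuous, vanishes at $0$ and $1$, and satisfies $\gamma\le g$. By (\ref{test}), $w=0$ a.e.\ on $\{\gamma=0\}$. On a component $J$ of $\{\gamma>0\}$ the string touches neither obstacle, so $w$ equals a constant $c$. On the closure of $J$, the function $\gamma$ is $c^2$-Lipschitz, and it vanishes at the endpoints. In particular $c>0$.

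Starting from any point of $J$, move to the right by repeated steps $t\mapsto t+\gamma(t)/(2c^2)$, and to the left by repeated steps $t\mapsto t-\gamma(t)/(2c^2)$. The points stay in $J$ and converge to its endpoints. They cut $J$ into intervals $T$ on which
\[
c^2|T|\le\gamma\le3c^2|T| .
\]
Thus $|T|^{1/2}\le\sqrt3\int_Tw\gamma^{-1/2}$, and by (\ref{test}) the sum of $|T|^{1/2}$ over all $T$ and all $J$ is finite.

To $T=(a,b)$ assign the items $E_T=(C(a),C(b))$. We have
\[
V(a)\ge C(a)+\gamma(a)\ge C(b),\qquad U(b)\le C(b)-\gamma(b)\le C(a).
\]
So these items have $s\le a$ and $u>b$. The pairs $(E_T,T)$ form a schedule with yield $\sum_T\int_Tw=\int_0^1w$. As shown in the proof of Theorem \ref{main}, its strategy forms an equilibrium with $P^*$.

(Necessity) Take an equilibrium and put $X_t=\int_0^tw\,d\hat B$. By Theorem \ref{main}, $X_t=\E[Z_1|\F^M_t]$. Hence
\[
\E[X_tZ(u\le t)]=U(t),\qquad\E[X_tZ(s<t)]=\E[X_tZ_1]=C(t),
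\]
and therefore
\[
\|X_t-Z(u\le t)\|^2=C(t)-U(t),\qquad\|X_t-Z(s<t)\|^2=V(t-)-C(t).
\]
For a random variable $\zeta$, write $\zeta^\circ=\zeta-\E[\zeta|Z]$, where the conditioning is on the whole white noise. Put $R(t)=\|X_t^\circ\|^2$. The last display gives $R\le g$. Since $\sqrt{R(t)}\le\sqrt{R(r)}+\sqrt{|C(t)-C(r)|}$ for all $r$, it follows that $R\le2\gamma$.

Fix $\ell>0$ and let $h=w\one_{\{w\le\ell\}}$. Define
\[
Q_t=\Big(\int_0^th\,d\hat B\Big)^\circ=\int_0^th\,dB+\int_0^th(r)\phi_r\,dr,\qquad\phi_r=(\alpha_r-\hat\alpha_r)^\circ,
\]
and note that $\|\phi_r\|\le\|\alpha_r\|$. By (\ref{reveal}) with $\delta(\theta)=0$, the increment of $X$ over each component of $O_\ell$ is a function of $Z$. Hence $Q_t=X_t^\circ$ for $t\notin O_\ell$, and in particular $Q_0=Q_1=0$.

The process $B$ remains a Brownian motion when $\F^I$ is enlarged by $Z$. By It\^o's formula, $q(t)=\|Q_t\|^2$ is absolutely continuous, with
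\[
q'=h^2+2h\,\E[Q\phi]\ge h^2-2h\sqrt q\,\|\alpha\| .
\]
For $\eta>0$ we have $\int_0^1q'(q+\eta)^{-1/2}\,dt=0$. Therefore
\[
\int_{\{w\le\ell\}}\frac{w^2}{\sqrt{R+\eta}}\,dt\le2\int_{\{w\le\ell\}}w\,\|\alpha_t\|\,dt .
\]
Integrate against $\ell^{-2}d\ell$, let $\eta\downarrow0$, and use $R\le2\gamma$. This gives the stated bound, and with it (\ref{test}).
\end{proof}

For example, let $s\equiv0$ and $U(t)=2t-t^2$. Then $C=U$ and $\gamma\equiv0$, so there is no exact equilibrium, although Theorem \ref{main} still gives $\eps$-equilibria and identifies their limit. A constant reporting lag behaves very differently.

\begin{corollary}
Let Assumption \ref{ass} hold and let $\tau>0$. Suppose that the insider observes in real time a Brownian motion started at time $-\tau$, normalized to have variance one at time $1$. Suppose that the market observes it with lag $\tau$ until time $1$, when the rest is disclosed. Then Back's rule $P_t=H(Y_t,t)$, with $w\equiv1$, supports an equilibrium. In every equilibrium the insider earns $\kappa$, exactly as if she knew $v$ at time $0$ and nothing were disclosed before time $1$. Her trading volume satisfies $\int_0^1\|\alpha_t\|\,dt\ge\sqrt{(1+\tau)/\tau}$.
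\end{corollary}

\begin{proof}
Here $V(t)=(t+\tau)/(1+\tau)$, and $U(t)=t/(1+\tau)$ for $t<1$. The function $w\equiv1$ satisfies the constraints of Lemma \ref{weight}(a), and it maximizes $\int_0^1 w$ by the Cauchy--Schwarz inequality. Thus $\xi=Y$, $\Pi^*=\kappa$, and $\gamma(t)=\frac{\tau}{1+\tau}\min(t,1-t)$. The integral in (\ref{test}) equals $2\sqrt2\sqrt{(1+\tau)/\tau}$, and Theorems \ref{main} and \ref{fifo} apply. The calendar $s\equiv0$, $u\equiv1$ also has $w\equiv1$, and so gives the same profit.
\end{proof}

Shortening the lag thus leaves the insider's profit and the law of the price unchanged, while the volume she needs tends to infinity.

\section{Conclusion}

For Gaussian news with a deterministic calendar, the problem of a single risk-neutral insider reduces to a scheduling problem. Its solution fixes her profit and the law of the price in every equilibrium, and in every limit of approximate equilibria. The rule (\ref{rule}) supports this outcome, exactly or approximately, by reducing the weight of each past order to the lowest level the weight has reached since. Disclosure matters through the deadlines it sets for the insider, and the announcements themselves leave the equilibrium price unchanged.

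Some questions remain open. I have settled exact existence for calendars with finitely many dates and for disclosure in the order of arrival, but not for the other calendars. The model also assumes that items are disclosed individually and without noise. Noisy announcements, random dates and competing insiders would require further ideas.

\appendix
\section{Proof of Lemma \ref{weight}}

Koml\'os' theorem \cite{Ko} states that every bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function.

The functional $\Phi$ is finite at $w\equiv1$. It is convex, because $m(a,b)$ is concave in $w$ and $1/x$ is convex and decreasing. If $w_n\to w$ a.e., then $\limsup_nm_n(a,b)\le m(a,b)$, so Fatou's lemma gives $\Phi(w)\le\liminf_n\Phi(w_n)$. Applying Koml\'os' theorem to a minimizing sequence produces a minimizer $w$. Since $\Phi(w)<\infty$, we have $\bar m>0$ $\mu$-a.e.

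Let $\varphi$ be smooth with compact support in $(0,\infty)$. For small $|\eps|$, the map $x\mapsto x+\eps\varphi(x)$ is continuous and increasing, so it commutes with essential infima. Differentiating $\Phi(w+\eps\varphi(w))$ at $\eps=0$ gives
\begin{equation}\label{law}
\int_0^1\varphi(w)\,dt=\int_E\varphi(\bar m)\,\bar m^{-2}\,d\mu .
\end{equation}
This identity extends to all Borel $\varphi\ge0$ with $\varphi(0)=0$. The choices $\varphi(x)=x^2$ and $\varphi(x)=x$ give $\int_0^1w^2=\mu(E)$ and $\Phi(w)=2\int_0^1w$.

For an open interval $J$ and $\eps>0$, replace $w$ by $w+\eps w^2\one_J$. This changes $\bar m$ into $\bar m+\eps\bar m^2$ on $[J]$, and does not decrease it elsewhere. By minimality,
\[
0\le\eps\int_Jw^2-\eps\int_{[J]}\frac{d\mu}{1+\eps\bar m}.
\]
Dividing by $\eps$ and letting $\eps\downarrow0$ gives $\mu[J]\le\int_Jw^2$.

We have $w>\ell$ a.e.\ on $O_\ell$, and $\{\bar m>\ell\}\subset[O_\ell]$. Summing over the components $J$ of $O_\ell$ and using (\ref{law}),
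\[
\mu(\bar m>\ell)\le\mu[O_\ell]=\sum_J\mu[J]\le\sum_J\int_Jw^2\le\int_{\{w>\ell\}}w^2=\mu(\bar m>\ell).
\]
All these inequalities are therefore equalities, which proves (b).

Let $J$ be a component of $O_\ell$ with $\ell>0$, and let $k\ge\ell$. The set $J\cap O_k$ is a union of components of $O_k$, so (b) gives
\[
\int_Jw^2\one_{\{w>k\}}\,dt=\mu([J]\cap\{\bar m>k\}).
\]
Thus the distribution of $w$ under $w^2\one_J\,dt$ equals that of $\bar m$ under $\mu$ restricted to $[J]$. Integrating $x^{-2}$ proves (c).

Finally, let $\tilde w\ge0$ satisfy the constraints in (a). Then $\int_{O_\ell}\tilde w^2\ge\mu[O_\ell]=\int_{O_\ell}w^2$, and so
\[
\int_{\{w\le\ell\}}\tilde w^2\le\int_{\{w\le\ell\}}w^2\qquad\text{for all }\ell\ge0 .
\]
It follows that $\tilde w=0$ a.e.\ on $\{w=0\}$. Integration against $\ell^{-2}d\ell$ gives $\int_{\{w>0\}}\tilde w^2/w\le\int_0^1w$, and hence
\[
\int_{\{w>0\}}\frac{(\tilde w-w)^2}{w}\le2\int_0^1w-2\int_0^1\tilde w .
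\]
This completes (a). Any other minimizer of $\Phi$ satisfies the same constraints and has the same integral, so it equals $w$ a.e. \qed

\begin{thebibliography}{99}

\bibitem{AP} A. R. Admati and P. Pfleiderer, A theory of intraday patterns: volume and price variability, \emph{Review of Financial Studies} 1 (1988), 3--40.

\bibitem{B} K. Back, Insider trading in continuous time, \emph{Review of Financial Studies} 5 (1992), 387--409.

\bibitem{BCEL} K. Back, F. Cocquemas, I. Ekren and A. Lioui, Optimal transport and risk aversion in Kyle's model of informed trading, preprint (2020).

\bibitem{BP} K. Back and H. Pedersen, Long-lived information and intraday patterns, \emph{Journal of Financial Markets} 1 (1998), 385--402.

\bibitem{Br} M. K. Brunnermeier, Information leakage and market efficiency, \emph{Review of Financial Studies} 18 (2005), 417--457.

\bibitem{CS} R. Caldentey and E. Stacchetti, Insider trading with a random deadline, \emph{Econometrica} 78 (2010), 245--283.

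\bibitem{CCD} L. Campi, U. \c{C}etin and A. Danilova, Dynamic Markov bridges motivated by models of insider trading, \emph{Stochastic Processes and their Applications} 121 (2011), 534--567.

\bibitem{CD} J. M. Corcuera and G. Di Nunno, Kyle--Back's model with a random horizon, \emph{International Journal of Theoretical and Applied Finance} 21 (2018).

\bibitem{D} A. Danilova, Stock market insider trading in continuous time with imperfect dynamic information, \emph{Stochastics} 82 (2010), 111--131; arXiv:1607.00035.

\bibitem{ENV} I. Ekren, E. A. Nikitopoulos and L. Vy, Multidimensional stochastic liquidity in Kyle's model of informed trading, arXiv:2607.10934 (2026).

\bibitem{FHR} T. Foucault, J. Hombert and I. Ro\c{s}u, News trading and speed, \emph{Journal of Finance} 71 (2016), 335--382.

\bibitem{Ga} D. Gale, A theorem on flows in networks, \emph{Pacific Journal of Mathematics} 7 (1957), 1073--1082.

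\bibitem{HS} G. Huberman and W. Stanzl, Price manipulation and quasi-arbitrage, \emph{Econometrica} 72 (2004), 1247--1275.

\bibitem{Ko} J. Koml\'os, A generalization of a problem of Steinhaus, \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 18 (1967), 217--229.

\bibitem{Ky} A. S. Kyle, Continuous auctions and insider trading, \emph{Econometrica} 53 (1985), 1315--1335.

\bibitem{QZ} B. Qiao and J. Zhang, A new approach for the continuous time Kyle--Back strategic insider equilibrium problem, arXiv:2506.12281 (2025).

\bibitem{YDS} F. Yao, A. Demers and S. Shenker, A scheduling model for reduced CPU energy, \emph{Proceedings of the 36th IEEE Symposium on Foundations of Computer Science} (1995), 374--382.

\bibitem{ZM} M. A. Zafer and E. Modiano, A calculus approach to energy-efficient data transmission with quality-of-service constraints, \emph{IEEE/ACM Transactions on Networking} 17 (2009), 898--911.

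\end{thebibliography}

\end{document}
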